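\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{setup}{Setup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}

\title{Subordinator Bridges and the Classification of Regular\\ Coagulation-Fragmentation Dualities\\ with an Independent Coagulator}
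\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pitman's duality, coagulation by an independent exchangeable partition is inverted by a fragmentation that treats the blocks independently. James's extension to general subordinators and to $J$ groups gives up this independence. We show that it can be kept if a block may split according to its own mass. Run $J$ driftless subordinators with L\'evy densities to a common time weighted by $t^{\theta-1}e^{-ct}dt$, and condition on their total masses. Whenever this defines a probability law, independent $\PD(\beta,\theta)$ coagulation of the jumps is inverted by splitting the blocks independently, using the same construction with $-\beta$ in place of $\theta$.

Our main theorem is the converse. Call the fine partitions regular if they have no dust and infinitely many parts, their law is nonsingular under splitting and merging, and the first two size-biased picks of each have a density locally bounded below. For regular fine partitions, and a coagulator with no dust and at least two parts, every such duality is of the above form, or is a limiting case with a fixed time and a uniform coagulator. (The L\'evy densities are allowed to be non-integrable at the total mass.) Thus duality forces the subordinators, their common clock and the two-parameter coagulator. As a consequence we find all regular initial laws from which the Bolthausen-Sznitman coalescent reverses into a fragmentation.
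\end{abstract}

\tableofcontents

\section{Introduction}

Merging and splitting are the two basic operations on exchangeable random partitions. Pitman~\cite{Pit99} found that on the Poisson-Dirichlet family of Pitman and Yor~\cite{PY97} they invert each other exactly. Any merging can be inverted by some conditional law, so the content of his theorem lies in two independence properties. The partition that directs the merging is independent of its input, and in the reverse direction different blocks split independently. The first property defines the transitions of an exchangeable coalescent. The second is the branching property of a fragmentation. Bertoin~\cite[p.~213]{Ber06} cautions that time-reversal does not in general carry one kind of process into the other.

James~\cite{James25} extends the duality to general subordinators and to $J\ge1$ groups. He composes group subordinators $\sigma_1,\dots,\sigma_J$ with a shared subordinator $\sigma_0$, and obtains explicit joint laws for the fine and coarse partitions. In that construction the coagulator generally depends on its input, and the fragmentation factorizes over blocks after conditioning on latent sampling times. This leaves a basic question. \emph{For which fine partitions, and which independent coagulators, does the reverse operation have the branching property?}

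We answer it for all regular fine partitions and every $J$. We take the branching property in its general sense, in which the way a block splits may depend on the mass of that block and on nothing else. Our contributions are the following.

\begin{enumerate}
\item \textbf{A duality with an independent coagulator for general subordinators.} If the subordinators are conditioned on their total masses and share a suitably weighted clock, both independence properties hold (Theorem~\ref{thm:dual}). We need only L\'evy densities, no drift, and a positive finite normalizing constant.
\item \textbf{A classification.} For regular fine partitions, and coagulators with no dust and at least two parts, there are no other dualities (Theorem~\ref{thm:class}). No Poisson, Gibbs or parametric structure is assumed for either partition. This is the main result.
\item \textbf{Duality by time-reversal.} The fine laws with $\theta=0$ are initial laws from which the Bolthausen-Sznitman coalescent, run backward, is a Markov fragmentation. Among regular laws they are the only ones (Theorem~\ref{thm:time}).
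\end{enumerate}

\subsection{The Two-Parameter Duality and Its General Form}

All mass partitions in this paper are ranked and sum to one, that is, they have no dust. We use $\PD(\beta,\theta)$ in the range
\begin{equation}\label{range}
0\le\beta<1,\ \theta>-\beta,\qquad\text{or}\qquad \beta<0,\ \theta=-n\beta\text{ for an integer }n\ge2 .
\end{equation}
Its exchangeable partition probability function (EPPF) is
\begin{equation}\label{eppf}
p_{\beta,\theta}(x_1,\dots,x_r)=\frac{\prod_{i=1}^{r-1}(\theta+i\beta)}{(\theta+1)_{K-1}}\prod_{l=1}^r(1-\beta)_{x_l-1},\qquad K=x_1+\dots+x_r,
\end{equation}
where $(x)_k$ is the rising factorial. A size-biased pick has the $\mathrm{Beta}(1-\beta,\theta+\beta)$ law and is independent of the normalized remainder; see~\cite[Chapter 3]{Pit06}.

Pitman's theorem~\cite[Theorem 12]{Pit99} states the following for $0<\alpha<1$, $0\le\beta<1$ and $\theta>-\beta$. Merging the blocks of a $\PD(\alpha,\alpha\theta)$ partition by an independent $\PD(\beta,\theta)$ partition gives $\PD(\alpha\beta,\alpha\theta)$. Given the result, its blocks are subdivided by independent $\PD(\alpha,-\alpha\beta)$ partitions.

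To treat $J$ groups, let a \emph{configuration} be a tuple $\eta=(\eta_1,\dots,\eta_J)$ of summable multisets of positive numbers. The elements of $\eta_j$ are the \emph{atoms of type $j$}. The \emph{mass} $|\eta|$ is the vector of the $J$ sums $|\eta_j|$. We write $+$ and $-$ for adding and removing atoms, $\one=(1,\dots,1)$, and $e_j$ for the unit vectors. Inequalities between vectors are coordinatewise.

\begin{setup}[Duality with an Independent Coagulator]\label{setup}
Let $\bP=(\bP_1,\dots,\bP_J)$ be a random configuration of mass $\one$, and let $\bQ=(Q_l)$ be a random mass partition independent of $\bP$.

\textbf{Coagulation:} Given $(\bP,\bQ)$, each atom of $\bP$ independently joins class $l$ with probability $Q_l$. The nonempty classes $\xi_l$ are the \emph{blocks}. Their masses $V_l=|\xi_l|$ form the coarse partition $\bV$. It records only these masses, listed in decreasing order of coordinate sum with ties broken at random.

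\textbf{Fragmentation:} We call $(\bP,\bQ)$ \emph{dual} if there is a probability kernel $\kappa(v,\cdot)$, carried by configurations of mass $v$, such that given $\bV$ the blocks are independent, and a block of mass $v$ has law $\kappa(v,\cdot)$.
\end{setup}

\subsection{A Coupled System of Subordinator Bridges}

Let $\sigma_1,\dots,\sigma_J$ be driftless subordinators with L\'evy densities $\tau_1,\dots,\tau_J$. Let $\sL_{j,t}$ be the law of the jumps of $\sigma_j$ up to time $t$, a Poisson process of intensity $t\tau_j(s)ds$. Following the size-biasing formula of Perman, Pitman and Yor~\cite{PPY92}, define for $v>0$
\begin{equation}\label{bridge}
\sB_{j,t}(v,\cdot)=\frac tv\int\I{|\eta|<v}\,a\,\tau_j(a)\,\delta_{\eta+a}\ \sL_{j,t}(d\eta),\qquad a=v-|\eta|,
\end{equation}
and put $\sB_{j,t}(0,\cdot)=\sL_{j,t}(\{\emptyset\})\delta_\emptyset$. For $v>0$ the total mass $f_{j,t}(v)$ of this measure is a density of $\sigma_j(t)$. After normalization it is the law of the jumps given $\sigma_j(t)=v$, the conditioned Poisson-Kingman law of~\cite{Pit03}.

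For vectors $t$ and $v$ write $\sL_t=\bigotimes_j\sL_{j,t_j}$, $\sB_t(v,\cdot)=\bigotimes_j\sB_{j,t_j}(v_j,\cdot)$ and $f_t(v)=\prod_jf_{j,t_j}(v_j)$. A scalar $t$ stands for $t\one$. Fix $c\in\mathbb R$ and set
\begin{equation}\label{family}
\sN_\theta(v,\cdot)=\int_0^\infty t^{\theta-1}e^{-ct}\,\sB_t(v,\cdot)\,dt,\qquad
Z_\theta(v)=\int_0^\infty t^{\theta-1}e^{-ct}f_t(v)\,dt .
\end{equation}
When $0<Z_\theta(v)<\infty$, let $\sP_\theta(v)=\sN_\theta(v,\cdot)/Z_\theta(v)$. To sample from $\sP_\theta(v)$, draw one clock $t$ with density proportional to $t^{\theta-1}e^{-ct}f_t(v)$. Then take the jumps of $J$ independent subordinator bridges of duration $t$ that end at $v_1,\dots,v_J$.

\begin{rem}[The Normalizing Constant]
Let $c>0$ and $\theta>-1$. The integral of $Z_\theta$ over $[\delta,\infty)^J$ is at most $\int t^{\theta-1}e^{-ct}\,\mathbb P(\sigma_1(t)\ge\delta)\,dt$, which is finite since the probability is $O(t)$. So for any L\'evy densities, $Z_\theta(v)<\infty$ for almost every $v$. A change of units moves such a $v$ to $\one$.
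\end{rem}

\begin{rem}[The Endpoint Convention]\label{rem:endpoint}
At total mass $\one$ only the values of $\tau_j$ on $(0,1]$ matter, and integrability at $1$ is not needed. Call $\tau_j:(0,1]\to[0,\infty)$ \emph{admissible} if $\int_0^us\tau_j(s)ds<\infty$ for every $u<1$. For such $\tau_j$, let $\sL_{j,t}$ be the measure obtained by superposing a Poisson process of intensity $t\tau_j$ on $(0,\frac12]$ and $k\ge0$ points of $(\frac12,1]$ with weight $t^k\prod_i\tau_j(a_i)da_i/k!$. For a L\'evy density this agrees with the Poisson law on configurations of mass at most one, up to a factor $e^{Ct}$ which only shifts $c$.
\end{rem}

\begin{thm}[Duality for Subordinator Bridges]\label{thm:dual}
Let $\tau_1,\dots,\tau_J$ be admissible. The pair $(\bP,\bQ)$ of Setup~\ref{setup} is dual in each of the following cases.
\begin{enumerate}
\item[(a)] $\bP\sim\sP_\theta(\one)$ and $\bQ\sim\PD(\beta,\theta)$, where $(\beta,\theta)$ satisfies~\eqref{range} and $0<Z_\theta(\one)<\infty$. The kernel is $\kappa(v,\cdot)=\sP_{-\beta}(v)$.
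\item[(b)] $\bP\sim\sB_t(\one,\cdot)/f_t(\one)$ for a fixed $t>0$ with $0<f_t(\one)<\infty$, and $\bQ=(1/n,\dots,1/n)$ with $n\ge2$. The kernel is $\kappa(v,\cdot)=\sB_{t/n}(v,\cdot)/f_{t/n}(v)$.
\end{enumerate}
In both cases the kernel is almost surely defined at every block mass.
\end{thm}

Pitman's duality is case (a) with $J=1$, $c=0$ and a stable subordinator; see Section~\ref{sec:examples}.

\subsection{The Classification}

A converse needs some hypothesis. If $J=1$ and $\bP=(2\cdot3^{-k})_{k\ge1}$, the mass of a block determines its atoms, and every $\bQ$ is trivially dual. Our hypothesis excludes such arithmetic coding.

For $k\in\{1,2,\dots\}^J$ define the Campbell measure
\[
M_k=\E\sum_{a}\delta_{(a,\,\bP-a)},
\]
where $a$ runs over the ordered choices of $k_j$ distinct atoms of $\bP_j$, for each $j$. When $k=\one$, the removed atoms are the coordinates of $\one-|\eta|$, where $\eta=\bP-a$. We write $\nu(d\eta)$ for $M_{\one}$. Let $\Leb_{k,\eta}$ be Lebesgue measure on the product over $j$ of the simplices $\{a_{j,1}+\dots+a_{j,k_j}=1-|\eta_j|\}$.

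We call $\bP$ \emph{regular} if each $\bP_j$ has infinitely many atoms almost surely, and:
\begin{enumerate}
\item[(R1)] For every $k$, the measures $M_k(da,d\eta)$ and $\Leb_{k,\eta}(da)\,\nu(d\eta)$ have the same null sets.
\item[(R2)] For every $j$, the density of the first two size-biased picks from $\bP_j$ is locally bounded away from zero on $\{a,b>0,\ a+b<1\}$.
\end{enumerate}
Condition (R1) says that splitting and merging atoms are nonsingular operations. It is the analogue, at fixed total mass, of insertion and deletion tolerance for point processes. Regularity holds for the usual Poisson-Kingman models, including independent $\PD(\alpha_j,\theta_j)$ groups with $0\le\alpha_j<1$; see Remark~\ref{rem:regular}.

\begin{thm}[Classification of Regular Dualities]\label{thm:class}
In Setup~\ref{setup}, let $\bP$ be regular and let $Q_1<1$ almost surely. Then $(\bP,\bQ)$ is dual if and only if it is one of the pairs in Theorem~\ref{thm:dual}. The $\tau_j$ may then be taken positive, and they have infinite integral near zero. The law of $\bP$ determines which case occurs, and in case (a) it determines $\theta$.
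\end{thm}

So a regular $\bP$ has either no dual coagulator with at least two parts, or exactly the laws $\PD(\beta,\theta)$ for one value of $\theta$, or exactly the uniform partitions. We do not classify pairs with dust, or fine partitions with finitely many atoms.

\subsection{Relation to Earlier Work}

James~\cite{James10} and Ho, James and Lau~\cite{HJL25} extend Pitman's duality to stable Poisson-Kingman mixtures. They keep his fragmentation and let the coagulator depend on its input. The dualities of Bertoin and Goldschmidt~\cite{BG04} and of Dong, Goldschmidt and Martin~\cite{DGM06} split a single size-biased block, so they fall outside Setup~\ref{setup}.

The shared clock for $J$ groups comes from~\cite{James25}. The weight $t^{\theta-1}e^{-ct}$ comes from the representation of $\PD(\beta,\theta)$ with an independent gamma total in~\cite[Proposition 21]{PY97}; for $\beta=0$ a $\sigma$-finite form appears in Tsilevich, Vershik and Yor~\cite{TVY01}. Marking the jumps of a composed subordinator goes back to~\cite[Proposition 33]{PY97}. Given these ingredients, Theorem~\ref{thm:dual} is short. The new step is to condition on the totals instead of dividing by them.

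The work lies in Theorem~\ref{thm:class}. It is related to Fichtner's characterization of Poisson processes by independence of thinnings~\cite{Fic75}, but here the thinning probability is random and independence holds only given the masses. We use Mecke's identity~\cite{Mec67}. Conforti, Kosenkova and R\oe lly~\cite{CKR19} characterize finite Poisson processes with a pinned sum by a splitting identity of the kind that we have to derive. The last part of the proof extends the argument of Lukacs~\cite{Luk55} to infinite measures, and ends with a simple case of the deletion characterization of the two-parameter family~\cite{Pit96,GHP10}.

\subsection{Outline}

Section~\ref{sec:dual} computes the joint law of a block and its complement and proves Theorem~\ref{thm:dual}. Section~\ref{sec:PK} shows that a regular duality forces the fine partitions to be subordinator bridges. Section~\ref{sec:clock} identifies their clock and the coagulator, which completes Theorem~\ref{thm:class}. Section~\ref{sec:examples} treats the stable and gamma cases. Section~\ref{sec:time} passes to continuous time.

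\section{The Duality for Subordinator Bridges}\label{sec:dual}

We begin by reducing duality to a statement about one block. Let $\Xi_l$ be the unordered collection of blocks other than $\xi_l$. Sums over $l$ run over the blocks.

\begin{lem}[One-Block Form of Duality]\label{lem:one}
The pair $(\bP,\bQ)$ is dual with kernel $\kappa$ if and only if, for all measurable $\Phi\ge0$,
\begin{equation}\label{oneblock}
\E\sum_l\Phi(\xi_l,\Xi_l)=\E\sum_l\int\kappa(V_l,d\xi)\,\Phi(\xi,\Xi_l).
\end{equation}
\end{lem}

\begin{proof}
Necessity follows by conditioning on $\bV$. For sufficiency, attach independent uniform marks to the blocks to break ties. The identity persists with the marks included, and the position of a block in the list depends only on masses and marks. So given $\bV$ and all other blocks, the $i$th block has law $\kappa(v,\cdot)$, where $v$ is its mass. Successive conditioning gives the product law for any finite set of blocks.
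\end{proof}

\subsection{The Calculus of Bridges}

The measures $\sL_{j,t}$ have two standard properties, which also hold under the convention of Remark~\ref{rem:endpoint}. The first is Mecke's identity,
\begin{equation}\label{mecke}
\int\sum_{a\in\eta}\Phi(a,\eta-a)\,\sL_{j,t}(d\eta)=\iint\Phi(a,\eta)\,t\tau_j(a)\,da\,\sL_{j,t}(d\eta).
\end{equation}
The second concerns \emph{$y$-splitting}, in which each atom goes independently to a first part with probability $y$ and otherwise to a second part. This turns $\sL_{j,t}$ into $\sL_{j,yt}\otimes\sL_{j,(1-y)t}$. The definition~\eqref{bridge} lets us use both properties at the fixed total mass $1$, with no continuity assumption.

\begin{lem}\label{lem:bridge}
Fix a type and drop it from the notation.
\begin{enumerate}
\item[(i)] On $\{|\eta|<1\}$ we have $\sL_t=\sB_t(0,\cdot)+\int_0^1\sB_t(v,\cdot)\,dv$.
\item[(ii)] $\int\sum_{s\in\xi}\delta_{\xi-s}(d\eta)\,\sB_t(1,d\xi)=\I{|\eta|<1}\,t\tau(1-|\eta|)\,\sL_t(d\eta)$.
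\item[(iii)] For $x=yt$ and $z=(1-y)t$ with $0<y<1$, $y$-splitting turns $\sB_t(1,\cdot)$ into
\[
\int\sB_x(v,\cdot)\otimes\sB_z(1-v,\cdot)\,\varrho_1(dv),\qquad \varrho_1=\delta_0+\Leb|_{(0,1)}+\delta_1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (i), insert $1=\sum_{a\in\eta}a/|\eta|$ on $\{\eta\ne\emptyset\}$, apply~\eqref{mecke}, and take the total mass as the variable of integration.

For (ii), write $\xi=\eta'+a$ as in~\eqref{bridge}. Deleting $a$ itself contributes $ts\tau(s)\sL_t(d\eta)$, where $s=1-|\eta|$. To delete an atom $s$ of $\eta'$, apply~\eqref{mecke} to $s$, change variable from $s$ to $a$, and apply~\eqref{mecke} in reverse to $a$. This contributes $t\tau(s)|\eta|\sL_t(d\eta)$. Now add, using $s+|\eta|=1$.

For (iii), the atom $a$ in~\eqref{bridge} goes to the first part with probability $x/t$. This contributes $v\sB_x(v,d\xi)\,\sL_z(d\zeta)$ with $v=1-|\zeta|>0$. By (i), that equals $\int v\,\sB_x(v,\cdot)\otimes\sB_z(1-v,\cdot)\,\varrho_1(dv)$. The other case gives the same integral with the factor $1-v$ in place of $v$.
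\end{proof}

\begin{rem}[Regular Laws]\label{rem:regular}
Let each $\tau_j$ be continuous and positive with infinite integral near zero, and let $\bP\sim\sB_t(\one,\cdot)/f_t(\one)$. By (ii) and~\eqref{mecke}, each $M_k$ has a positive density with respect to $\Leb_{k,\eta}(da)\sL_t(d\eta)$ on $\{|\eta|<\one\}$. This gives (R1). The density in (R2) is proportional to $ab\,\tau_j(a)\tau_j(b)f_{j,t_j}(1-a-b)/(1-a)$. It is positive, and lower semicontinuous by Fatou's lemma, which gives (R2). Both arguments survive mixing over $t$ and over the $\tau_j$. In particular the normalized fine partitions of~\cite{James25} are regular for such L\'evy densities, provided $\sigma_0(1)>0$ almost surely.
\end{rem}

\subsection{The Joint Law of a Block and Its Complement}

Suppose $Q_1<1$ almost surely. Let $F(dy,dq)$ be the joint law of a size-biased pick $Y$ from $\bQ$ and of the normalized remainder $\bQ'$. Let $\mathrm{Coag}_q\zeta$ denote the random collection of blocks formed from a configuration $\zeta$ by the mass partition $q$. Put $\varrho=\varrho_1^{\otimes J}$.

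\begin{prop}[The Block Formula]\label{prop:block}
Suppose $\bP$ has law $\int\pi(dt)\sB_t(\one,\cdot)$ for a $\sigma$-finite measure $\pi$ on $(0,\infty)^J$. Let $m(dx,dz,dq)$ be the image of $\pi(dt)\,y^{-1}F(dy,dq)$ under $x=yt$, $z=(1-y)t$. Then
\begin{equation}\label{block}
\E\sum_l\Phi(\xi_l,\Xi_l)=\int_{v\ne0}\varrho(dv)\int m(dx,dz,dq)\iint\sB_x(v,d\xi)\,\sB_z(\one-v,d\zeta)\ \E\,\Phi(\xi,\mathrm{Coag}_q\zeta).
\end{equation}
\end{prop}

\begin{proof}
Summing over the classes of $\bQ$ amounts to integrating against $y^{-1}F(dy,dq)$. A class of frequency $y$ and its complement form a $y$-splitting of $\bP$, and the complement is then divided according to $q$. Apply Lemma~\ref{lem:bridge}(iii) in each group, and discard the empty classes, which have $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
In case (a), $\pi$ is carried by the diagonal and $Y$ is independent of $\bQ'$. Since $dx\,dz=t\,dt\,dy$,
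\[
t^{\theta-1}e^{-ct}dt\cdot y^{-\beta-1}(1-y)^{\theta+\beta-1}dy=x^{-\beta-1}e^{-cx}dx\cdot z^{\theta+\beta-1}e^{-cz}dz .
\]
Hence the right side of~\eqref{block} is a constant multiple of
\begin{equation}\label{factor}
\int_{v\ne0}\varrho(dv)\iint\sN_{-\beta}(v,d\xi)\,\sN_{\theta+\beta}(\one-v,d\zeta)\ \E\,\Phi(\xi,\mathrm{Coag}_{\bQ'}\zeta).
\end{equation}
In particular the mean measure of the block masses is proportional to
\begin{equation}\label{meanmeasure}
Z_{-\beta}(v)\,Z_{\theta+\beta}(\one-v)\,\varrho(dv),\qquad v\neq0 .
\end{equation}
The mean measure integrates $v_1+\dots+v_J$ to $J$. So $0<Z_{-\beta}(V_l)<\infty$ for all blocks, almost surely. Now~\eqref{factor} gives~\eqref{oneblock} with $\kappa(v,\cdot)=\sP_{-\beta}(v)$. In case (b), $m$ is a point mass with $x=t/n$, and the same argument applies.
\end{proof}

\section{Poisson-Kingman Laws Forced by the Duality}\label{sec:PK}

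In this section and the next, $\bP$ is regular, $Q_1<1$ almost surely, and $(\bP,\bQ)$ is dual. In particular $Q_1\ge Q_2>0$.

We use (R1) in two ways. First, a relation that holds almost everywhere still does so after a chosen atom is split at a Lebesgue-typical point. Indeed, splitting carries Lebesgue measure on one simplex to Lebesgue measure on the next, and singling out extra atoms does not change null sets. Second, $\nu$ charges $\{|\eta|<\delta\one\}$ for every $\delta>0$, because $M_k$ does so for large $k$.

\subsection{Locality of the Splitting Density}

Fix a type $j$. Let $\nu_j=\E\sum_{s\in\bP_j}\delta_{\bP-s}$. We write $\omega$ for a configuration under $\nu_j$, and $s=1-|\omega_j|$ for the removed atom. By (R1) with $k=\one+e_j$, there is a function $R$ with values in $(0,\infty)$ such that
\begin{equation}\label{Rdef}
\E\sum_{a\ne b\in\bP_j}\delta_{(a,\,\bP-a-b)}=\I{0<a<s}\,R(a,\omega)\,da\,\nu_j(d\omega).
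\end{equation}
Thus $R$ compares two atoms $a$ and $s-a$ with the single atom $s$. Let an independent copy of $\bQ$ divide $\omega$ into classes $\omega^{(l)}$. Statements about these classes hold almost everywhere under $\nu_j$ together with this extra randomness.

\begin{lem}[Locality]\label{lem:local}
There is a measurable function $\tilde R$ such that, almost everywhere,
\begin{equation}\label{local}
Q_l\,R(a,\omega)=\tilde R(a,s,\omega^{(l)})\qquad\text{for all $l$ with $Q_l>0$.}
\end{equation}
\end{lem}

\begin{proof}
With $s$, $a$ and $b$ running over atoms of type $j$, set
\[
C_1=\E\sum_l\sum_{s\in\xi_l}\delta_{(s,\ \xi_l-s,\ \bP-\xi_l)},\qquad
C_2=\E\sum_l\sum_{a\ne b\in\xi_l}\delta_{(a,\ a+b,\ \xi_l-a-b,\ \bP-\xi_l)} .
\]
Call the coordinates $(s,\xi,\zeta)$ and $(a,s,\xi,\zeta)$. Since $\bQ$ is independent of $\bP$,
\[
C_1=\int\nu_j(d\omega)\,\E\sum_lQ_l\,\delta_{(s,\ \omega^{(l)},\ \omega-\omega^{(l)})},
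\]
and $C_2$ has the same form with $Q_l^2R(a,\omega)\,da$ in place of $Q_l$. By the law of large numbers, $Q_l$ is the limiting proportion of the atoms of $\omega$ that lie in $\omega^{(l)}$. It is therefore a function of $(\xi,\zeta)$, and $Q_lR(a,\omega)$ is the density of $C_2$ with respect to $da\otimes C_1$.

By~\eqref{oneblock}, under the measure $\E\sum_l\delta_{(\xi_l,\bP-\xi_l)}$ a block and its complement are conditionally independent given the block mass. So under both $C_1$ and $C_2$, the conditional law of $\zeta$ given the other coordinates is one and the same function of $|\xi|+se_j$. The density therefore equals that of the marginals without $\zeta$. These marginals are $\sigma$-finite, as the weights $s$ and $a(s-a)$ make them finite. Their density is a function of $(a,s,\xi)$.
\end{proof}

\subsection{Recovering the L\'evy Densities}

Locality says that the shape of $R(\cdot,\omega)$ can be read from any one class. Different blocks are conditionally independent, and we now deduce that this shape is not random.

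\begin{lem}\label{lem:shape}
There are positive functions $T'$ and $r$ with $R(a,\omega)=T'(\omega)\,r(a,s)$ almost everywhere.
\end{lem}

\begin{proof}
Since $\E\sum_{a\ne b}ab\le1$, the measure $a(s-a)R(a,\omega)\,da$ is finite for almost every $\omega$. Let $\gamma(\omega)$ be its normalization. By~\eqref{local}, there is a function $\tilde\gamma$ with $\gamma(\omega)=\tilde\gamma(s,\omega^{(l)})$ whenever $Q_l>0$.

Choose two distinct blocks $\xi_l,\xi_h$ and an atom $s\in\xi_l$ of type $j$, with weight $s$ times the first coordinate of $V_h$. This defines a finite measure, under which
\[
\gamma(\bP-s)=\tilde\gamma(s,\xi_l-s)=\tilde\gamma(s,\xi_h).
\]
By~\eqref{oneblock} applied to $\xi_h$, its conditional law given $(s,\xi_l-s,V_h)$ is $\kappa(V_h,\cdot)$. Taking conditional expectations shows that the common value is $g(s,V_h)$, where $g(s,v)=\int\kappa(v,d\xi)\tilde\gamma(s,\xi)$. The choice $l=2$, $h=1$ has positive weight. Hence
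\begin{equation}\label{gmass}
\gamma(\omega)=g(s,|\omega^{(1)}|)\qquad\text{almost everywhere.}
\end{equation}

The left side of~\eqref{gmass} does not depend on how the atoms are allocated. Single out three atoms of each type in $\omega$, and collect them in vectors $b,b',b''$. Let $\eta$ be the rest of $\omega$, and let $x$ be the mass of the part of $\eta$ in class $1$. With positive probability $b$ joins class $1$ and $b',b''$ join class $2$. With positive probability $b,b'$ join class $1$ and $b''$ joins class $2$. Therefore
\[
g(s,x+b)=g(s,x+b+b').
\]
By (R1) with $k=3\cdot\one+e_j$, for almost every $(\eta,x)$ this holds for Lebesgue almost every $(s,b,b')$ with $se_j+b+b'<\one-|\eta|$. Take a sequence of such $\eta$ with $|\eta|\to0$. We get $g(s,v)=g(s,v')$ for almost every $(s,v,v')$ with $0<v<v'<\one-se_j$. Any two positive vectors have a set of common lower bounds of positive measure. So $g(s,v)$ agrees Lebesgue almost everywhere with a function of $s$ alone.

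Finally, almost every allocation of $\omega$ admits a choice of $b,b',b''$ of the first kind. So by (R1) the image measure of $(s,|\omega^{(1)}|)$ is absolutely continuous. By~\eqref{gmass}, $\gamma(\omega)$ is a function of $s$.
\end{proof}

\begin{prop}[Factorization of the Splitting Density]\label{prop:factor}
There are a function $\tau_j:(0,1)\to(0,\infty)$ and a positive finite function $T_j$ such that, almost everywhere,
\begin{equation}\label{Rfactor}
R(a,\omega)=T_j(\omega)\,\frac{\tau_j(a)\,\tau_j(s-a)}{\tau_j(s)} .
\end{equation}
\end{prop}

\begin{proof}
By (R1), the second and third factorial moment measures of $\bP_j$ have symmetric densities $d_2$ and $d_3$, positive almost everywhere on the open simplices. Integrating Lemma~\ref{lem:shape} over $\omega$ shows that $d_2(a,s-a)$ is $r(a,s)$ times a function of $s$. Summing over a further atom $u$ of $\omega_j$ before integrating gives
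\[
d_3(a,b,u)=d_2(a,b)\,G(a+b,u)
\]
for some positive function $G$.

Put $H=\log d_2$. It is locally integrable, because $d_2$ is locally integrable and, by (R2), locally bounded below. Define
\[
D_x(a,b)=H(a+x,b)-H(a,b+x)=\log d_3(a+x,b,u)-\log d_3(a,b+x,u).
\]
By the symmetry of $d_3$, the sum $D_x(a,b)+D_x(b,u)+D_x(u,a)$ telescopes to zero for almost every $(a,b,u,x)$ with $a+b+u+x<1$. Divide by $x$ and let $x\to0$ outside a null set. The antisymmetric distribution $\phi=(\partial_a-\partial_b)H$ then satisfies
\[
\phi(a,b)+\phi(b,u)+\phi(u,a)=0\qquad\text{on }\{a,b,u>0,\ a+b+u<1\}.
\]
Integrate in $u$ against a test function $\chi$ supported in $(0,\delta)$ with $\int\chi=1$. This gives $\phi(a,b)=w(a)-w(b)$ on $\{a+b<1-\delta\}$, for a distribution $w$ on $(0,1-\delta)$. That identity determines $w$ up to a constant, so these distributions patch together on $(0,1)$.

Let $\ell$ be a primitive of $w$. The operator $\partial_a-\partial_b$ annihilates $H-\ell(a)-\ell(b)$, so
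\[
H(a,b)=\ell(a)+\ell(b)+\ell_0(a+b)
\]
for a distribution $\ell_0$. Integrating against $\chi(b)$ expresses $\ell$ on $(0,1-\delta)$ as a locally integrable function plus a smooth one. So $\ell$ is a function, and then so is $\ell_0$. Take $\tau_j=e^\ell$, and absorb every factor that depends only on $s$ into $T_j$.
\end{proof}

\subsection{Recovering the Poisson Processes}

We return to $\nu$, under which one atom $s_j=1-|\eta_j|$ of each type is missing. We regard $T_j$ as a function of $\eta$ by restoring the atoms $s_i$, $i\ne j$. Write $T=(T_1,\dots,T_J)$.

\begin{lem}[Invariance]\label{lem:inv}
For each type $i$, for $\nu$-almost every $\eta$, and for almost every atom $u\in(0,s_i)$ of type $i$, we have $T(\eta+u)=T(\eta)$.
\end{lem}

\begin{proof}
By~\eqref{local} and~\eqref{Rfactor}, $Q_1T_j(\omega)$ is a function of $(s,\omega^{(1)})$. Any given atom of $\omega$ joins class $2$ with positive probability, and so do both of its pieces after a split. Hence
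\begin{equation}\label{splitinv}
\text{splitting an atom of $\omega$ leaves $T_j(\omega)$ unchanged, almost everywhere.}
\end{equation}
For $i\ne j$, passing from $\eta$ to $\eta+u$ splits the restored atom $s_i$ into $u$ and $s_i-u$. So $T_j$ is unchanged.

Now let $i=j$. Remove three atoms $a,b,u$ of type $j$ from $\bP$, leaving $\omega$. Applying~\eqref{Rdef} twice shows that the resulting measure has density
\[
T_j(\omega)\,T_j(\omega+u)\,\frac{\tau_j(a)\tau_j(b)\tau_j(u)}{\tau_j(s)},\qquad a+b+u=s,
\]
with respect to $da\,du\,\nu_j(d\omega)$. This must be symmetric in $a$ and $u$. So $u\mapsto T_j(\omega+u)$ is almost everywhere constant on $(0,s)$. Together with~\eqref{splitinv}, this gives
\[
T_j(\omega+b+u)=T_j\bigl(\omega+(b+u)\bigr)=T_j(\omega+b),
\]
where the middle configuration has one added atom, of size $b+u$. By~\eqref{Rdef}, the image of $db\,\nu_j(d\omega)$ under $(b,\omega)\mapsto\omega+b$ has the same null sets as $\nu_j$. This proves the claim.
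\end{proof}

\begin{prop}[The Fine Partitions Are Subordinator Bridges]\label{prop:PK}
Each $\tau_j$, with any positive value assigned at $1$, is admissible and has infinite integral near zero. There is a measure $\pi$ on $(0,\infty)^J$, finite on compact sets, such that $\bP$ has law $\int\pi(dt)\sB_t(\one,\cdot)$.
\end{prop}

\begin{proof}
Define $\hat\nu(d\eta)=\nu(d\eta)/\prod_j\bigl(T_j(\eta)\tau_j(s_j)\bigr)$. By~\eqref{Rdef}, \eqref{Rfactor} and Lemma~\ref{lem:inv},
\begin{equation}\label{hatmecke}
\int\sum_{a\in\eta_j}\Phi(a,\eta-a)\,\hat\nu(d\eta)=\iint\Phi(a,\eta)\,\I{a<s_j}\,T_j(\eta)\tau_j(a)\,da\,\hat\nu(d\eta).
\end{equation}
This is Mecke's identity below mass $\one$. To solve it we first need a finiteness bound.

Put $\tilde\tau_j(a)=a\tau_j(a)$. Give each removed atom under $M_{2\cdot\one}$ a weight equal to its size. The total weight is at most one. By~\eqref{hatmecke} and Lemma~\ref{lem:inv}, this says
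\[
\int\prod_jT_j(\eta)^2\,(\tilde\tau_j*\tilde\tau_j)(s_j)\ \hat\nu(d\eta)\le1 .
\]
Each convolution dominates $(\tilde\tau_j\wedge1)*(\tilde\tau_j\wedge1)$, which is continuous and positive on $(0,1]$. Therefore
\begin{equation}\label{finite}
\hat\nu(T\in A,\ |\eta|\le u\one)<\infty\qquad\text{for compact }A\subset(0,\infty)^J\text{ and }u<1 .
\end{equation}

Let $u,\delta>0$ with $u+\delta<1$. By~\eqref{hatmecke},
\[
\int|\eta_j|\,\I{T\in A,\ |\eta|\le(u+\delta)\one}\,d\hat\nu\ \ge\ \Bigl(\min_{t\in A}t_j\Bigr)\,\hat\nu(T\in A,\ |\eta|\le\delta\one)\int_0^ua\tau_j(a)\,da .
\]
The left side is finite, and the middle factor on the right is positive for large $A$. So $\tau_j$ is admissible. Let $\sL_t$ be defined as in Remark~\ref{rem:endpoint}.

For $\epsilon<\frac12$, write $\eta=\eta^{>}+\eta^{\le}$ according to whether atoms exceed $\epsilon$. Apply~\eqref{hatmecke} repeatedly to remove the finitely many atoms of $\eta^>$. This does not change $T$. It shows that, given $\eta^\le$, a choice of $k_j$ large atoms of each type $j$ has weight
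\[
\I{|\eta|<\one}\prod_j\frac{T_j^{k_j}}{k_j!}\prod_{i=1}^{k_j}\tau_j(a_{j,i})\,da_{j,i}.
\]
On the set $E_\epsilon=\{T\in A,\ |\eta^>|\le u\one,\ |\eta^\le|\le\delta\one\}$ the indicator equals one. So under $\hat\nu$ restricted to $E_\epsilon$, and given $T=t$, the configuration $\eta^>$ has the same law as under $\sL_t(\,\cdot\mid|\eta^>|\le u\one)$.

Let $\epsilon\to0$. The indicator of $E_\epsilon$ converges to that of $\{T\in A,\ |\eta|\le u\one\}$, and~\eqref{finite} provides domination. Also $\sL_t(|\eta|\le u\one)>0$, as there is no drift. Hence the conditioned measures converge in total variation to $\sL_t(\,\cdot\mid|\eta|\le u\one)$. Testing against functions of the atoms above a fixed level, we find that this is the conditional law of $\eta$ under $\hat\nu$, given $T=t$ and $|\eta|\le u\one$.

It follows that the measure
\[
\pi(dt)=\frac{\hat\nu(T\in dt,\ |\eta|\le u\one)}{\sL_t(|\eta|\le u\one)}
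\]
does not depend on $u$, and that $\hat\nu=\int\pi(dt)\sL_t$ on $\{|\eta|<\one\}$. For $u=\frac12$ the denominator is positive and decreasing in $t$, so $\pi$ is finite on compact sets by~\eqref{finite}.

The law of $\bP$ is recovered from $\nu$ by restoring the atoms $s_j$ with weight $\prod_js_j$. By~\eqref{bridge}, the result is $\int\pi(dt)\sB_t(\one,\cdot)$. Since $\bP_j$ has infinitely many atoms, $\tau_j$ has infinite integral near zero.
\end{proof}

\section{Identification of the Clock and the Coagulator}\label{sec:clock}

So far the groups may have different clocks, with an arbitrary joint weight $\pi$. The block formula will show that the clock of a block and the clock of its complement have a product weight. This is the setting of Lukacs's theorem~\cite{Luk55}, except that our measures may be infinite and have no given growth bound. We first supply that bound.

\subsection{Lukacs's Theorem for Infinite Measures}

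\begin{lem}\label{lem:lukacs}
Let $\mu_1,\mu_2$ be nonzero $\sigma$-finite measures on $(0,\infty)$. Suppose the map $(x,z)\mapsto(x+z,\,x/(x+z))$ carries $\mu_1\otimes\mu_2$ to $\varpi\otimes F_0$, where $\varpi$ is finite on compact subsets of $(0,\infty)$ and $F_0$ is a probability measure on $(0,1)$. Then either $\varpi$ and $F_0$ are point masses, or
\[
\varpi(dt)=C\,t^{p_1+p_2-1}e^{-ct}dt,\qquad F_0=\mathrm{Beta}(p_1,p_2),
\]
for some $C,p_1,p_2>0$ and $c\in\mathbb R$.
\end{lem}

\begin{proof}
Take a compact $A\subset(0,\infty)$ with $\mu_2(A)>0$. Then
\[
\mu_1((0,x])\,\mu_2(A)\le\varpi([\min A,\,x+\max A])<\infty,
\]
and likewise with the indices exchanged. So $W(t)=\varpi((0,t])$ is finite, and $\mu_i((0,x])\le CW(x+C)$ for a constant $C$.

Choose $\delta\in(0,\frac12)$ with $F_0([\delta,1-\delta])>0$. After enlarging $C$, for each $t\ge1$ there is $y\in[\delta,1-\delta]$ with $F_0([y,y+1/t])\ge1/(Ct)$. If $x+z\le t$ and $x/(x+z)$ lies in this interval, then $x\le yt+1$ and $z\le(1-y)t$. Enlarging $C$ again,
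\begin{equation}\label{submult}
W(t)\le Ct\,W(yt+C)\,W((1-y)t+C).
\end{equation}
Put $\delta'=\sqrt\delta+\sqrt{1-\delta}-1>0$. Take $t_0$ so large that $\delta t_0\ge C+4$, and that $\log(Ct)+2C\le\delta'\sqrt t$ for $t\ge t_0$. Take $D\ge1$ such that
\[
\log W(t)\le D(t-\sqrt t)
\]
on $[\delta t_0,t_0]$. For $t>t_0$, both arguments on the right of~\eqref{submult} lie in $[\delta t_0,t-1]$. If the bound holds there, then
\[
\log W(t)\le\log(Ct)+D\bigl(t+2C-(1+\delta')\sqrt t\bigr)\le D(t-\sqrt t).
\]
By induction it holds for all $t\ge\delta t_0$. So $\varpi$, $\mu_1$ and $\mu_2$ have finite Laplace transforms at every $u>D$.

The rest is the classical argument. Let $\psi=\psi_1+\psi_2$ be the logarithms of these three transforms, and let $y_1,y_2$ be the first two moments of $F_0$. Integrating $xe^{-u(x+z)}$ and $x^2e^{-u(x+z)}$ in both coordinate systems gives
\[
\psi_1'=y_1\psi',\qquad \psi_1''+(\psi_1')^2=y_2\bigl(\psi''+(\psi')^2\bigr).
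\]
Hence $(y_1-y_2)\psi''=(y_2-y_1^2)(\psi')^2$, where $y_1>y_2$. If $F_0$ is a point mass, then $\psi''=0$, and $\varpi$ is a point mass. Otherwise $\psi'=-p/(u+c)$ for some real $c$, with $p=(y_1-y_2)/(y_2-y_1^2)>0$. Then $\mu_i(dx)$ is proportional to $x^{p_i-1}e^{-cx}dx$, with $p_1=y_1p$ and $p_2=(1-y_1)p$. This gives the stated $\varpi$ and $F_0$.
\end{proof}

\subsection{Completion of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Sufficiency is Theorem~\ref{thm:dual}. For necessity, Proposition~\ref{prop:PK} allows us to use the block formula~\eqref{block}.

\emph{The measure $m$ is a product.} Define the \emph{clock} of a configuration $\xi$ to be the vector with coordinates
\begin{equation}\label{clock}
\lim_{\epsilon\to0}\ \#\{a\in\xi_j:a>\epsilon\}\Big/\int_\epsilon^{1/2}\tau_j(a)\,da .
\end{equation}
By the law of large numbers for Poisson processes, it equals $x$ almost everywhere under $\sB_x(v,\cdot)$. Thus in~\eqref{block}, $x$ is a function of the chosen block. Likewise $z$ is the clock of the union of the other blocks, and their own clocks are $q_1z,q_2z,\dots$. So $(z,q)$ is a function of the other blocks.

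Every $\tau_j$ has infinite integral, so only $v\in(0,1)^J$ contributes to~\eqref{block}. The joint measure of $(v,x,z,q)$ is
\[
f_x(v)\,f_z(\one-v)\,m(dx,dz,dq)\,dv .
\]
For almost every $v$, its section at $v$ is finite. By~\eqref{oneblock}, that section is the product of a measure in $x$ and a measure in $(z,q)$. Fix such a $v$. The factors $f_x(v)$ and $f_z(\one-v)$ are positive by~\eqref{bridge}, and hence also finite $m$-almost everywhere. Dividing by them gives
\begin{equation}\label{product}
m(dx,dz,dq)=m_1(dx)\,m_2(dz,dq).
\end{equation}

\emph{The groups share one clock.} Under $m$, the vectors $x=yt$ and $z=(1-y)t$ have the same direction. Under a product measure this is possible only if the direction is constant. So $\pi$ is carried by a ray. After multiplying each $\tau_j$ by a constant, we may assume that the ray is the diagonal. From now on $t$, $x$ and $z$ are scalars.

\emph{The weight of the clock.} The measure $x\,m(dx,dz,dq)$ is still a product, and it is the image of $t\pi(dt)F(dy,dq)$. Integrate out $q$ and apply Lemma~\ref{lem:lukacs}, with $\varpi(dt)=t\pi(dt)$ and with $F_0$ the law of $Y$.

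In the first alternative, $t$ and $Y$ are constant. Then all positive frequencies of $\bQ$ equal that constant value of $Y$, and we are in case (b). In the second alternative put $\beta=1-p_1$ and $\theta=p_1+p_2-1$. Then
\[
\pi(dt)=C\,t^{\theta-1}e^{-ct}dt,\qquad Y\sim\mathrm{Beta}(1-\beta,\theta+\beta).
\]
Since the law of $\bP$ has total mass one, $0<Z_\theta(\one)<\infty$ and $\bP\sim\sP_\theta(\one)$.

\emph{The coagulator.} We stay in the second alternative. Under $m$, the conditional law of $q$ given $(x,z)$ depends only on $z$, by~\eqref{product}. By the definition of $m$, it also depends only on $y$. The pair $(y,z)$ has a positive density on $(0,1)\times(0,\infty)$, so this conditional law is constant. That is, $\bQ'$ is independent of $Y$.

Let $p$ and $p'$ be the EPPFs of $\bQ$ and $\bQ'$. With $K=x_1+\dots+x_r$, independence gives
\[
p(x_1,\dots,x_r)=\E\bigl[Y^{x_1-1}(1-Y)^{K-x_1}\bigr]p'(x_2,\dots,x_r)
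=\frac{(1-\beta)_{x_1-1}(\theta+\beta)_{K-x_1}}{(\theta+1)_{K-1}}\,p'(x_2,\dots,x_r).
\]
So $p(x_1,\dots,x_r)(\theta+1)_{K-1}/\prod_l(1-\beta)_{x_l-1}$ does not depend on $x_1$. By symmetry it is a number $w_r$ depending only on $r$, with $w_1=1$. The addition rule for EPPFs reads
\[
(\theta+K)\,w_r=(K-r\beta)\,w_r+w_{r+1}.
\]
Thus $w_{r+1}=(\theta+r\beta)w_r$, and $p$ is~\eqref{eppf}. We know that $\beta<1$ and $\theta+\beta>0$. If $\beta<0$, nonnegativity of the $w_r$ forces $\theta=-n\beta$ for an integer $n\ge2$. So~\eqref{range} holds and we are in case (a).

Finally, the functions $\tau_j$ and the measure $\pi$ were constructed from the law of $\bP$ alone. That law therefore determines the case and the value of $\theta$.
\end{proof}

\section{The Stable and Gamma Cases}\label{sec:examples}

We now check the general formulas against the classical duality and record some further explicit cases. Here $\sL_{j,t}$ is the Poisson law itself.

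\begin{exam}[One Stable Group]
Let $J=1$, and let $\sigma_1(1)$ have the $\alpha$-stable density $g_\alpha$. Then $f_t(1)=ug_\alpha(u)$ with $u=t^{-1/\alpha}$. By scaling, $\sP_\theta(v)$ is $v$ times the stable Poisson-Kingman partition with mixing density proportional to
\[
u^{-\alpha\theta}\exp(-cv^\alpha u^{-\alpha})\,g_\alpha(u).
\]
For $c=0$ this is $\PD(\alpha,\alpha\theta)$, and the kernel is $\PD(\alpha,-\alpha\beta)$ at every mass. Formula~\eqref{meanmeasure} becomes $v^{-\alpha\beta-1}(1-v)^{\alpha\theta+\alpha\beta-1}dv$, the mean measure of $\PD(\alpha\beta,\alpha\theta)$, in agreement with Pitman's theorem. For $c>0$ we obtain Gibbs partitions of the Mittag-Leffler type studied in~\cite{HJL21}. They have the same independent coagulator, and their kernel depends on the block mass through $cv^\alpha$.
\end{exam}

\begin{exam}[Brownian Groups]
Let $\tau_j(s)=(2\pi s^3)^{-1/2}$ for every $j$, and let $c=0$. Then $f_{j,t}(v)=t(2\pi v^3)^{-1/2}e^{-t^2/(2v)}$. Given the clock $t$, the fine partitions are the excursion lengths of $J$ independent Brownian bridges, each conditioned to have local time $t$ at zero. Under $\sP_\theta(\one)$, $t^2$ is gamma with shape $(J+\theta)/2$ and rate $J/2$. After independent $\PD(\beta,\theta)$ coagulation, a block of mass $v$ splits in the same way, using bridges of lengths $v_1,\dots,v_J$. Its squared local time is gamma with shape $(J-\beta)/2$ and rate $\sum_j1/(2v_j)$.
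\end{exam}

\begin{exam}[Dirichlet Groups]
Let $\tau_j(s)=e^{-s}/s$ for every $j$. Under $\sP_\theta(v)$, given the clock $t$, the groups are independent $\PD(0,t)$ partitions scaled by the $v_j$. The clock has density proportional to
\[
t^{\theta-1}\,(e^{-c}v_1\cdots v_J)^t\big/\Gamma(t)^J ,
\]
which is integrable for all $c\in\mathbb R$ and $\theta>-1$. For $v=\one$ and $\beta=0$, the model is the hierarchical Dirichlet process~\cite{TJBB06} with this prior on the common concentration parameter. Given the coarse masses, the species then split independently.
\end{exam}

In the last two examples the groups are dependent through the clock. The classification shows that this is unavoidable.

\begin{cor}[Independent Groups]
Let $J\ge2$, let $\bP$ be regular with $\bP_1,\dots,\bP_J$ independent, and let $Q_1<1$ almost surely. If $(\bP,\bQ)$ is dual, then $\bQ=(1/n,\dots,1/n)$ for some $n$. In particular, two or more independent $\PD(\alpha_j,\theta_j)$ groups with $0\le\alpha_j<1$ are never dual to a $\PD(\beta,\theta)$ coagulator.
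\end{cor}

\begin{proof}
By~\eqref{clock}, the common clock is a function of $\bP_1$ and also of $\bP_2$. It is therefore constant. In case (a) it has a density, so we are in case (b).
\end{proof}

\section{The Dynamic Framework: Duality by Time-Reversal}\label{sec:time}

Fix $\theta\ge0$. Consider the exchangeable coalescent whose blocks at time $u$ are merged, by time $u'>u$, according to an independent $\PD(e^{u-u'},\theta e^{u})$ partition. These transitions are consistent by Pitman's theorem. For $\theta=0$ they define the Bolthausen-Sznitman coalescent~\cite{BS98}. Started from singletons, its reversal is known to be an inhomogeneous fragmentation; see~\cite{Pit99,BP00,Bas06}. We start it instead from the atoms of an independent configuration $\bP$, and write $\bV(u)$ for the masses of the blocks at time $u$.

We say that $\bV$ \emph{reverses into a fragmentation} if, for all $0\le u<u'$ and given $\bV(u')$, the blocks at time $u'$ are divided into those at time $u$ independently, each by a law depending only on $u$, $u'$ and its own mass. Since $\bV$ is Markov, so is its reversal, and this is then the branching property of the reversed process.

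\begin{thm}[Time-Reversal]\label{thm:time}
Let $\theta\ge0$.
\begin{enumerate}
\item Let the $\tau_j$ be admissible with $0<Z_\theta(\one)<\infty$, and let $\bP\sim\sP_\theta(\one)$. Then $\bV$ reverses into a fragmentation. Put $\beta=e^{-u}$ and $\beta'=e^{-u'}$. A block of mass $v$ at time $u'$ is replaced at time $u$ by a sample from $\sP_{-\beta'}(v)$, coagulated by an independent $\PD(\beta,-\beta')$ partition. For $u=0$ this coagulation is omitted.
\item If $\bP$ is regular and $\bV$ reverses into a fragmentation, then $\bP\sim\sP_\theta(\one)$ for some admissible $\tau_1,\dots,\tau_J$ and some $c\in\mathbb R$.
\end{enumerate}
\end{thm}

\begin{proof}
The atoms of $\bP$ are merged at time $u'$ by an independent $\PD(\beta',\theta)$ partition. By Theorem~\ref{thm:dual}, given $\bV(u')$, the configurations of initial atoms in the blocks are independent, with law $\sP_{-\beta'}(v)$ for a block of mass $v$. This settles $u=0$.

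For $u>0$, apply Pitman's theorem to the partitions of the set of initial atoms at times $u$ and $u'$. Given $\bP$ and the later partition, the earlier one divides its blocks by independent $\PD(\beta,-\beta')$ partitions. Composing these two blockwise independent steps proves the first part.

For the second part, take $u=0$ and $u'=1$. Then $\bP$ is dual to $\PD(e^{-1},\theta)$, and Theorem~\ref{thm:class} applies.
\end{proof}

\begin{rem}[Simultaneous Mergers Across Groups]
For $J\ge2$ the masses in Theorem~\ref{thm:time} are vectors. Forward in time, one exchangeable coalescent merges lineages across all groups without regard to mass. Backward in time, each species splits independently of the others, according to its own vector of abundances. This gives a continuous-time multi-group duality for general subordinators, the aim of~\cite[Section 6]{James25}, through time-reversal itself.
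\end{rem}

\end{document}
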